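\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\T}{\mathbb T}\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}\newcommand{\vs}{\varsigma}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bp}{\bm p}
\newcommand{\bY}{\bm Y}\newcommand{\bxi}{\bm\xi}
\newcommand{\cP}{\mathcal P}\newcommand{\cG}{\mathcal G}\newcommand{\cL}{\mathcal L}
\newcommand{\sA}{\mathscr A}\newcommand{\dd}{\mathbf d_1}
\newcommand{\oH}{\overline{\mathcal H}}\newcommand{\oG}{\overline{\mathcal G}}
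\newcommand{\HN}{\overline H{}^N}\newcommand{\GN}{\overline G{}^N}\newcommand{\VN}{\overline V{}^N}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Lip}{Lip}\DeclareMathOperator{\osc}{osc}

\title[Fully coupled singular perturbations]{Fully coupled singular perturbations of Hamilton--Jacobi equations in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider slow-fast mean field control on the torus, with drifts and costs that depend on the joint conditional law of both variables. The data are Lipschitz, the control set is compact, the idiosyncratic noise is additive and nondegenerate, and the common noise on the slow variable is additive. If the common noise on the fast variable is additive too, averaging can fail. We show that it is restored, at any interaction strength, by a smooth common noise of arbitrarily small intensity whose vector fields have dense span. No such noise is needed if the fast drift depends on the law only through its slow marginal. In both cases the value functions converge with rate $\e^{1/3}$, outside a terminal layer, to the unique viscosity solution of an effective equation, whose Hamiltonian is in general nonlocal in the momentum. The proof rests on a gradient estimate for $N$-particle Hamilton--Jacobi equations that is uniform in time and in $N$ and does not use convexity.
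\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Fix $T>0$, $\e\in(0,1]$ and a compact subset $A$ of a Euclidean space. Take independent Brownian motions $B^1,B^2$ in $\R^d$ and $W^1,W^2,\dots$ in $\R$, and write $\cL^0$ for the conditional law given the common noise $(W^k)$. On $\T^d\times\T^d$ consider the It\^o system
\begin{equation}\label{sde}
\begin{cases}
dX_t=c(X_t,Y_t,\alpha_t,m_t)\,dt+\sqrt2\,\sigma_1dB^1_t+\sqrt2\sum_k\sigma_{0,k}\,dW^k_t,\\[1mm]
dY_t=\frac1\e f(X_t,Y_t,\alpha_t,m_t)\,dt+\sqrt{\frac2\e}\,\sigma_2dB^2_t+\sqrt{\frac2\e}\sum_k\vs_k(X_t,Y_t)\,dW^k_t,
\end{cases}
\end{equation}
where $m_t=\cL^0(X_t,Y_t)$, the $\sigma_{0,k}$ are constant vectors and the $\vs_k:\T^{2d}\to\R^d$ are vector fields. We want the limit as $\e\to0$ of
\begin{equation}\label{value}
U^\e(t_0,m)=\inf_\alpha\E\Big[\int_{t_0}^TL(X_t,Y_t,\alpha_t,m_t)\,dt+\cG(m_T)\Big].
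\end{equation}
Here $(X_{t_0},Y_{t_0})$ has law $m$ and is independent of the noises, and $\alpha$ is $A$-valued and predictable for the filtration generated by the initial state and the noises. Set
\begin{equation}\label{H}
H(x,y,p,q,m)=\sup_{\alpha\in A}\{-p\cdot c-q\cdot f-L\}(x,y,\alpha,m).
\end{equation}
Write $w=(x,y)$, $a_i=\sigma_i\sigma_i^\top$ for $i=1,2$, $a^\e=\operatorname{diag}(a_1,a_2/\e)$, $\zeta_k^\e=(\sigma_{0,k},\e^{-1/2}\vs_k)$ and $Q^\e(w,w')=\sum_k\zeta^\e_k(w)\zeta^\e_k(w')^\top$. The dynamic programming equation for \eqref{value} is
\begin{equation}\label{HJ1}
\begin{split}
-\partial_tU^\e&+\int H\Big(w,D_x\frac{\delta U^\e}{\delta m},\frac1\e D_y\frac{\delta U^\e}{\delta m},m\Big)dm
-\int\big(a^\e+Q^\e(w,w)\big):D_wD_mU^\e\,dm\\
&-\iint Q^\e(w,w'):D^2_{mm}U^\e\,dm\,dm=0,\qquad U^\e(T,\cdot)=\cG .
\end{split}
\end{equation}

Zitridis \cite{Z} found the limit when the $\vs_k$ are constant and all the data depend on $m$ only through its slow marginal $\pi^1_*m$. The fast variables of different agents then do not interact, and the cell problem is an elliptic equation on $\T^d$. That paper leaves open terminal costs that depend on the whole of $m$, and its proof does not cover state-dependent common noise. See \cite{Z0} for the uncontrolled problem and \cite{DEHZ,Park} for periodic homogenization of first-order equations in infinite dimensions.

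In finite dimensions, uniform ellipticity in $y$ produces both an effective Hamiltonian and an effective terminal condition \cite{AB}. For \eqref{HJ1} it does not. Once $f$ depends on the law of $Y$, the frozen fast system is a McKean--Vlasov equation and can have several phases. Averaging theorems for such systems exclude this by dissipativity \cite{LWX,AO}; see also \cite{SWY} for forward-backward systems. The ergodic problem on the Wasserstein space has been solved under dissipativity \cite{FR} or for coercive Hamiltonians \cite{CM,BZ}. Neither property is available for \eqref{H}. We identify a condition on the common noise alone that takes the place of uniform ellipticity.

\subsection{Main results}
Besides the regularity assumption \textbf{(A)} of Section \ref{sec:ass}, we impose one of the following.
\begin{itemize}
\item[\textbf{(R)}] $\vs_k=\hat\vs_k\mathbf 1_{k\le n}$, where the linear span of the fields $\hat\vs_k$ is dense in $C(\T^{2d};\R^d)$ and $n_0\le n\le\infty$.
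\item[\textbf{(S)}] $f$ depends on $m$ only through $\pi^1_*m$.
\end{itemize}
The integer $n_0$ comes from Theorem \ref{grad}. It depends only on $d$, $\sigma_2$, $(\hat\vs_k)$ and the bound $K$ on the data in \textbf{(A)}. Density is unaffected if the $\hat\vs_k$ are multiplied by a small constant. So with $n=\infty$, one noise of arbitrarily small intensity serves for all data, while for given data finitely many Brownian motions suffice. Under \textbf{(S)} the $\vs_k$ may be degenerate or zero.

The effective data are defined through the frozen system
\begin{equation}\label{frozen}
dY_s=f(X,Y_s,\alpha_s,m_s)\,ds+\sqrt2\,\sigma_2dB^2_s+\sqrt2\sum_k\vs_k(X,Y_s)\,dW^k_s,\qquad m_s=\cL^0(X,Y_s).
\end{equation}
As in \cite{AO}, what is frozen is a random variable $X$. Let $(X,P)$ have a compactly supported law $\gamma$ on $\T^d\times\R^d$ with first marginal $\mu$, and regard $(X,P,Y_0)$ as the initial state. Put
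\begin{equation}\label{effdata}
\oH(\gamma)=-\lim_{\tau\to\infty}\frac1\tau\inf_\alpha\E\int_0^\tau(P\cdot c+L)(X,Y_s,\alpha_s,m_s)\,ds,\qquad
\oG(\mu)=\lim_{\tau\to\infty}\inf_\alpha\E\,\cG(m_\tau),
\end{equation}
where no $P$ is present in the second problem. Finally let $a_0=\sum_k\sigma_{0,k}\sigma_{0,k}^\top$.

\begin{theorem}\label{main}
Assume \textbf{(A)} and either \textbf{(R)} or \textbf{(S)}. The limits \eqref{effdata} exist and do not depend on $Y_0$. The equation
\begin{equation}\label{HJ2}
\begin{split}
-\partial_tU&+\oH\big((\mathrm{Id},D_\mu U(t,\mu,\cdot))_*\mu\big)-\int\tr\big((a_1+a_0)D_xD_\mu U\big)d\mu\\
&-\iint\tr(a_0D^2_{\mu\mu}U)\,d\mu\,d\mu=0,\qquad U(T,\cdot)=\oG,
\end{split}
\end{equation}
has a unique viscosity solution $U$ on $[0,T]\times\cP(\T^d)$. There are $C,\lambda>0$, independent of $\e$, such that
\[
|U^\e(t,m)-U(t,\pi^1_*m)|\le C\big(\e^{1/3}+e^{-\lambda(T-t)/\e}\big)\qquad\text{on }[0,T]\times\cP(\T^{2d}).
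\]
The exponential term is absent if $\cG$ depends only on $\pi^1_*m$.
\end{theorem}

Case \textbf{(S)} contains the setting of \cite{Z} and answers the question on terminal costs asked there. Case \textbf{(R)} puts no restriction on the size or the sign of the interaction. Two examples show how the fully coupled problem differs from the one in \cite{Z}.

\begin{proposition}\label{examples}
Let $d=1$ and $\sigma_2=1$.

\emph{(i)} There are uncontrolled Lipschitz data, a number $r>0$ and measures $m,m'$ with the same slow marginal such that $U^\e(t,m')-U^\e(t,m)=r(T-t)$ for all $\e$ and all constant fields $\vs_k$.

\emph{(ii)} There are data satisfying \textbf{(A)} and \textbf{(S)} for which $\oH((\mathrm{Id},p)_*\mu)$ cannot be written as $\int\overline H(x,p(x),\mu)\,\mu(dx)$.
\end{proposition}

Theorem \ref{main} follows from an estimate for $N$ particles, which also covers zero-sum games. There we allow the nonconvex Hamiltonians
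\begin{equation}\label{isaacs}
H(x,y,p,q,m)=\sup_{\alpha\in A}\inf_{\beta\in A}\{-p\cdot c-q\cdot f-L\}(x,y,\alpha,\beta,m).
\end{equation}

\begin{theorem}\label{particles}
Let $H$ be given by \eqref{H} or \eqref{isaacs}, and assume \textbf{(A)} and either \textbf{(R)} or \textbf{(S)}. Let $V^{N,\e}$ solve the $N$-particle equation \eqref{HJN}, and let $\VN$ solve its averaged version \eqref{HJNbar}. With $C,\lambda>0$ independent of $N$ and $\e$,
\[
|V^{N,\e}(t,\bx,\by)-\VN(t,\bx)|\le C\big(\e^{1/3}+e^{-\lambda(T-t)/\e}\big),
\]
and the exponential term is absent if $\cG$ depends only on $\pi^1_*m$. In the case \eqref{H}, moreover, $\VN(t,\bx)-U(t,\frac1N\sum_i\delta_{x_i})\to0$ uniformly as $N\to\infty$.
\end{theorem}

Thus, for control problems and $t<T$, the limits $N\to\infty$ and $\e\to0$ can be taken at any relative speed. Without controls we obtain an averaging principle.

\begin{corollary}\label{cor}
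In the setting of Theorem \ref{main}, suppose that $c$ and $f$ do not depend on $\alpha$. There is a bounded drift $\bar c(x,\mu)$ for which
\begin{equation}\label{avsde}
d\bar X_t=\bar c(\bar X_t,\cL^0(\bar X_t))\,dt+\sqrt2\,\sigma_1dB^1_t+\sqrt2\sum_k\sigma_{0,k}\,dW_t^k,\qquad\bar X_{t_0}=X_{t_0},
\end{equation}
has a unique solution, and $|\E\,\cG(\cL^0(X_T))-\E\,\cG(\cL^0(\bar X_T))|\le C\e^{1/3}$ for all $1$-Lipschitz $\cG:\cP(\T^d)\to\R$.
\end{corollary}

\begin{remark}
For uncontrolled McKean--Vlasov equations, common noise is known to restore ergodicity in some cases: additive noise with attractive interaction in \cite{DTM}, and sufficiently strong mixing transport noise in \cite{GGM}. The idea of using noise for finitely many modes and dissipation for the others is familiar from stochastic fluid equations; see \cite{HM}. Our main new ingredient, Theorem \ref{grad}, carries it out for nonlinear Hamilton--Jacobi equations, uniformly in $N$ and in the frozen variables. Its proof uses the adjoint method \cite{E10}, applied to particle equations in \cite{DJS}, and the Ishii--Lions method \cite{IL}. The rate comes from the perturbed test function method \cite{E89} in the quantitative form of \cite{CDI}.
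\end{remark}

\subsection{Extensions and Outlook}
We do not claim that the exponent $1/3$ is optimal, and under \textbf{(R)} we do not compute $C,\lambda,n_0$. For \eqref{isaacs} we prove the uniform estimate but do not study the limit $N\to\infty$. Controlled diffusion coefficients and state-dependent noise on the slow variable are not treated. We also do not know whether one fixed finite family of fields can replace \textbf{(R)} for all $K$ at once.

\subsection{Organization of the paper}
Section \ref{sec:ass} fixes notation and assumptions. Section \ref{sec:visc} defines viscosity solutions of \eqref{HJ2} and states the comparison and approximation results that we need. Section \ref{sec:proof} proves the gradient estimate and deduces the main results. Two auxiliary lemmas and the comparison principle are proved in the appendices.

\section{Notation and Assumptions}\label{sec:ass}

\noindent\textbf{Notation.}
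Spaces of probability measures carry the $1$-Wasserstein distance $\dd$. We write $\frac{\delta U}{\delta m}$ for the linear derivative and $D_mU$ for its spatial gradient. Functions on a torus are identified with periodic functions, and $|\cdot|$ also denotes the distance on the torus. Bold letters are $N$-tuples, $w_i=(x_i,y_i)$, and $m_{\bx}$, $m_{\bx,\by}$, $m_{\bx,\bp}$ are empirical measures. We set
\[
|\bx|_1=\frac1N\sum_i|x_i|,\qquad|\bx|_2^2=\frac1N\sum_i|x_i|^2,\qquad|\bx|_\infty=\max_i|x_i|.
\]
The Lipschitz constant of $u$ for $|\cdot|_1$ is $\Lip u=\max_iN\|D_iu\|$, where $\|\cdot\|$ is the supremum norm. A symmetric function is $(\Lip u)$-Lipschitz in the empirical measure. Exchanging the entries $i$ and $j$ of $\by$ gives $\by^{ij}$, and $u^{ij}(\by)=u(\by^{ij})$. Constants $C$ depend on $d,K,T$ and the noise coefficients, and never on $N$, $\e$ or the frozen variables. The least eigenvalue of $a_2$ is $c_0$.

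With $D^2u[\xi]=\xi^\top D^2u\,\xi$, the full, slow and fast diffusion operators are
\begin{align*}
\sA^\e u&=\sum_i\tr(a^\e D^2_{w_iw_i}u)+\sum_kD^2u[(\zeta^\e_k(w_i))_i],\\
\sA^0u&=\sum_i\tr(a_1D^2_{x_ix_i}u)+\sum_{i,j}\tr(a_0D^2_{x_ix_j}u),\\
\sA_{\bx}u&=\sum_i\tr(a_2D^2_{y_iy_i}u)+\sum_kD^2_{\by}u[(\vs_k(w_i))_i].
\end{align*}
The $N$-particle version of \eqref{HJ1} is
\begin{equation}\label{HJN}
-\partial_tV-\sA^\e V+\frac1N\sum_iH\big(w_i,ND_{x_i}V,\tfrac N\e D_{y_i}V,m_{\bx,\by}\big)=0,\qquad V(T,\bx,\by)=\cG(m_{\bx,\by}).
\end{equation}

\medskip\noindent\textbf{Assumptions.} Assumption \textbf{(A)} consists of the following.
\begin{itemize}
\item[(A1)] $c,f,L$ are continuous, bounded by $K$, and $K$-Lipschitz in $w$ and in $m$ uniformly in the controls. The function $\cG$ is $K$-Lipschitz.
\item[(A2)] $\sigma_1,\sigma_2$ are constant invertible matrices, $\sum_k|\sigma_{0,k}|^2<\infty$, and $\sum_k\|\vs_k\|^2_{C^r}<\infty$ for all $r$. Under \textbf{(R)} the last condition is imposed on $(\hat\vs_k)$.
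\end{itemize}

\begin{remark}
(i) For any $\iota>0$, the fields $\iota e^{-|l|}\cos(2\pi l\cdot w)e_j$ and $\iota e^{-|l|}\sin(2\pi l\cdot w)e_j$, with $l\in\mathbb Z^{2d}$ and $j\le d$, satisfy (A2) and have dense span.

(ii) Let $H_\infty(w,q,m)$ be obtained from $H$ by setting $c=0$ and $L=0$. It is positively homogeneous in $q$. The function $H$ is $K$-Lipschitz in $p$ and in $q$, and
\begin{equation}\label{Hprop}
\begin{gathered}
|H(w,p,q,m)-H(w',p,q,m')|\le K(1+|p|+|q|)\big(|w-w'|+\dd(m,m')\big),\\
|H(w,p,q,m)-H_\infty(w,q,m)|\le K(1+|p|).
\end{gathered}
\end{equation}
The first bound holds for $H_\infty$ with $|q|$ in place of $1+|p|+|q|$.

(iii) For fixed $N$, all evolution equations below are uniformly parabolic and semilinear, with a nonlinearity that is globally Lipschitz in the gradient. They satisfy the comparison principle. With Lipschitz data they have unique solutions, which are Lipschitz in space and classical except at the time where the data are prescribed.
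\end{remark}

\section{On viscosity solutions}\label{sec:visc}

For \eqref{HJ2} we use the change of variables of \cite{BEZ,DJS}, also adopted in \cite{Z}. Let $\widetilde U(t,z,\mu)=U(t,(\mathrm{Id}+z)_*\mu)$ for $z\in\T^d$. A test function $\varphi(t,z,\mu)$ is one whose derivatives $\partial_t$, $D_z$, $D^2_{zz}$, $D_\mu$, $D_xD_\mu$, $D^2_{\mu\mu}$ are continuous.

\begin{definition}
A bounded upper semicontinuous $U$ is a subsolution of \eqref{HJ2} if $U(T,\cdot)\le\oG$ and
\[
-\partial_t\varphi-\tr(a_0D^2_{zz}\varphi)-\int\tr(a_1D_xD_\mu\varphi)\,d\mu+\oH\big((\mathrm{Id}+z,D_\mu\varphi)_*\mu\big)\le0
\]
at every local maximum $(t,z,\mu)$ of $\widetilde U-\varphi$ with $0<t<T$. Supersolutions are defined symmetrically. A solution is a continuous function that is both.
\end{definition}

The comparison principle of \cite{DJS} concerns Hamiltonians of integral form, so by Proposition \ref{examples}(ii) we need a different one. We write $\oH(X,P)$ for the value of $\oH$ at the law of $(X,P)$.

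\begin{theorem}\label{comparison}
Let $\sigma_1$ be invertible and $\oG$ continuous. Suppose that, for all random variables $X,X'$ in $\T^d$ and bounded $P,P'$ in $\R^d$,
\begin{equation}\label{structure}
|\oH(X,P)-\oH(X',P')|\le C(1+\|P\|_{L^\infty})\,\E|X-X'|+K\,\E|P-P'|.
\end{equation}
If $U_1$ is a subsolution and $U_2$ a supersolution of \eqref{HJ2}, then $U_1\le U_2$ for $t\in(0,T]$.
\end{theorem}

The proof is in Appendix \ref{app:comp}. We do not need a viscosity theory for \eqref{HJ1}, because $U^\e$ enters only through the following result of Djete, Possama\"i and Tan.

\begin{theorem}[{\cite[Section 3]{DPT}}]\label{dpt}
Consider a finite-horizon McKean--Vlasov control problem in a Euclidean space, with control set $A$, finite-dimensional common noise and uncontrolled, possibly degenerate, diffusion coefficients. Let the coefficients and costs be bounded, continuous, and Lipschitz in the state and its conditional law uniformly in the control. For every compactly supported initial law $\nu$, the strong and weak formulations have the same value $\mathcal V(\nu)$, and the value functions $\mathcal V^N$ of the $N$-particle problems satisfy $\int\mathcal V^Nd\nu^{\otimes N}\to\mathcal V(\nu)$.
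\end{theorem}

The convergence extends to our countable family of common noises. Indeed, setting the coefficients of $W^k$ to zero for $k>k_0$ changes all costs by $o(1)$ as $k_0\to\infty$, uniformly in the control and in $N$, by Gronwall's lemma. Letting the controls still depend on the discarded noises does not change the particle values. It places the mean field value between the weak and the strong one, which agree.

\section{Proof of the main results}\label{sec:proof}

\subsection{Formal calculation}
Insert $U^\e=U(t,\mu)+\e\chi(m)$, with $\mu=\pi^1_*m$, into \eqref{HJ1}. The terms of order one give an ergodic equation for $\chi$ on the fibre $\{m:\pi^1_*m=\mu\}$, with the whole function $p=D_\mu U(t,\mu,\cdot)$ as a parameter. Its $N$-particle version is
\begin{equation}\label{cell}
-\sA_{\bx}\chi+\frac1N\sum_iH(x_i,y_i,p_i,ND_i\chi,m_{\bx,\by})=\HN(\bx,\bp).
\end{equation}
We need bounds on $g_i=ND_i\chi$ that do not depend on $N$. Differentiating \eqref{cell} produces a source term of size $K|\bm g|_1$, which the idiosyncratic noise cannot absorb when $K$ is large.

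The common noise controls the averages $\frac1N\sum_i\vs_k(w_i)\cdot g_i$ by the oscillation of $\chi$. If nearby particles have nearly the same gradient, then by \textbf{(R)} these averages control $|\bm g|_1$. Since the particles carry different labels $(x_i,p_i)$, the function $\chi$ is not symmetric, and this closeness has to be produced by the dynamics.

\subsection{A gradient estimate for the fast equation}
Fix $\bx$ and consider
\begin{equation}\label{fast}
\partial_tv-\sA_{\bx}v+\frac1N\sum_ih_i(\by,ND_iv)=0\qquad\text{on }(\T^d)^N .
\end{equation}
Put $K_0=K$ under \textbf{(R)} and $K_0=0$ under \textbf{(S)}. Let $h^{ij}_l(\by,q)=h_{l'}(\by^{ij},q)$, where $l'$ is the image of $l$ under the transposition of $i$ and $j$. Then $v^{ij}$ solves \eqref{fast} with data $(\bx^{ij},h^{ij})$. A locally Lipschitz family $h$ is \emph{$\ell$-admissible} if, for all $i,j,\by,q,\bm q$,
\begin{equation}\label{adm}
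\begin{gathered}
|h_i(\by,0)|\le\ell,\qquad|D_qh_i|\le K,\qquad|D_{y_j}h_i(\by,q)|\le(\ell+K|q|)\mathbf 1_{i=j}+\frac{\ell+K_0|q|}N,\\
\sum_l|h^{ij}_l(\by,q_l)-h_l(\by,q_l)|\le\ell+4K|x_i-x_j|\,|\bm q|_\infty .
\end{gathered}
\end{equation}
By (A1), and since $\dd(m_{\bx,\by^{ij}},m_{\bx,\by})\le2|x_i-x_j|/N$, the family $H(w_i,p_i,q,m_{\bx,\by})$ is $\ell$-admissible with $\ell=C(1+|\bp|_\infty)$. The family $H_\infty(w_i,q,m_{\bx,\by})$ is $0$-admissible.

\begin{theorem}\label{grad}
Assume \emph{(A2)}. There are $n_0,C,\lambda>0$, independent of $N$ and $\bx$, with the following property. If $K_0=0$, or if $K_0=K$ and \textbf{(R)} holds, then every solution of \eqref{fast} with $\ell$-admissible $h$ satisfies
\[
\Lip v(t)\le C\big(e^{-\lambda t}\Lip v(0)+\ell\big),\qquad t\ge0 .
\]
\end{theorem}

We use two lemmas, proved in Appendix \ref{app:tech}.

\begin{lemma}\label{diff}
Let $\bY$ be a diffusion with generator $\sA_{\bx}+\sum_ib_i(s,\by)\cdot D_i$, where the $b_i$ are smooth and $|b_i|\le K$. The following hold with constants independent of $N$, $\bx$, $b$ and the initial law.
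\begin{itemize}
\item[(a)] The first time $\tau$ at which $|Y^i-Y^j|\le\delta$ satisfies $\E\tau\le C_\delta$.
\item[(b)] If $\bY_0$ has a smooth positive density, the densities $\rho_s$ satisfy $\int_0^1s^2\int|D\rho_s|^2\rho_s^{-1}\,d\by\,ds\le CN$.
\item[(c)] Let $\vs_k=\hat\vs_k\mathbf 1_{k\le n}$, where the $\hat\vs_k$ have dense span. For each $\eta>0$ there are $\theta\in(0,1)$ and $n_1$ such that $\mathbb P(\int_0^1|\bY_s|_1ds\le\eta)\ge\theta$ whenever $n\ge n_1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{dep}
Let $v,v'$ solve \eqref{fast} with data $(\bx,h)$ and $(\bx',h')$, where $h$ is $\ell$-admissible. Suppose that $M\ge\ell$, that $\Lip v'\le M$ on $[0,t]$, and that $\frac1N\sum_i|h_i-h_i'|(\by,q_i)\le\Delta$ for $|\bm q|_\infty\le M$. Then
\[
\|v(t)-v'(t)\|\le\|v(0)-v'(0)\|+C(1+t)M|\bx-\bx'|_1+t\Delta .
\]
For the stationary equations with $\delta v$ in place of $\partial_tv$, one has $\delta\|v-v'\|\le CM|\bx-\bx'|_1+\Delta$.
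\end{lemma}

\begin{proof}[Proof of Theorem \ref{grad}]
Mollify $v(0)$, and mollify the $h_i$ in $(\by,q)$ with a kernel invariant under permutations of the $y_j$. This increases $\ell$ by an arbitrarily small amount. By the comparison principle it is therefore enough to treat smooth data and $\ell>0$. Write $g_i=ND_iv$ and $\bar g=\frac1N\sum_i|g_i|$.

\smallskip\noindent\textit{Step 1.} (Bernstein inequality and reduction)
Let $\Sigma_k=\sum_i\vs_k(w_i)\cdot D_i$ and $b^0=\sum_k(D_y\vs_k)\vs_k$. Then
\begin{equation}\label{strat}
\sA_{\bx}=\sum_i\tr(a_2D^2_{ii})+\sum_k\Sigma_k^2-\sum_ib^0(w_i)\cdot D_i .
\end{equation}
With $S_k=D_y\vs_k(w_i)^\top$ we have $D_i\Sigma_k=(\Sigma_k+S_k)D_i$. Put $b_j^*=-D_qh_j(\by,g_j)$ and $\mathscr D=-\partial_t+\sA_{\bx}+\sum_jb^*_j\cdot D_j$. Differentiating \eqref{fast} gives
\[
\mathscr Dg_i=\sum_j(D_{y_i}h_j)(\by,g_j)-2\sum_kS_k\Sigma_kg_i+O(|g_i|).
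\]
The first sum is bounded by $2\ell+K|g_i|+K_0\bar g$. Also $\mathscr D|g_i|^2\ge2g_i\cdot\mathscr Dg_i+2c_0|Dg_i|^2+2\sum_k|\Sigma_kg_i|^2$, where $D$ is the gradient in all the variables. Young's inequality yields
\begin{equation}\label{bern}
\mathscr D|g_i|^2\ge2c_0|Dg_i|^2-C(|g_i|^2+\bar g^2+\ell^2).
\end{equation}
In particular, $\Lip v(t)\le e^{Ct}(\Lip v(0)+\ell)$ by the maximum principle.

We claim that there are $T_*,\vartheta>0$ and $n_0$ such that
\begin{equation}\label{claim}
\ell\le\vartheta\ \text{ and }\ \Lip v\le1\text{ on }[-T_*,0]\quad\Longrightarrow\quad\Lip v(0)\le\tfrac12 .
\end{equation}
This implies the theorem. Indeed, $v/M$ solves \eqref{fast} with the $(\ell/M)$-admissible family $h_i(\by,Mq)/M$, so
\[
\Lip v(t)\le\tfrac12\max\Big\{\sup_{[t-T_*,t]}\Lip v,\ \ell/\vartheta\Big\},\qquad t\ge T_* .
\]
If $M_0>2\sup_{[0,T_*]}\Lip v$, there can then be no first time at which $\Lip v(t)=M_02^{-t/T_*}+\ell/\vartheta$.

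To prove \eqref{claim}, take any sequence of solutions with $\Lip v\le1$ on $[-T_*,0]$, along which $T_*\to\infty$, $\ell\to0$ and, if $K_0\neq0$, $n\to\infty$. The data $N,\bx,h$ may vary arbitrarily. We omit the index of the sequence and show that $\Lip v(0)=o(1)$. Steps 2--4 are needed only when $K_0\ne0$.

\smallskip\noindent\textit{Step 2.} (the oscillation vanishes)
Let $\bY$ start at $\by$ and have drift $-\int_0^1D_qh_i(\cdot,rg_i(t-s,\cdot))\,dr$. The process $v(t-s,\bY_s)$ has drift $\frac1N\sum_ih_i(\bY_s,0)$. Hence $\Xi=\int_0^1v(t-s,\bY_s)\,ds$ satisfies $|v(t,\by)-\E\Xi|\le\ell$, and by comparison
\[
\min v(t-1)-\ell\le\Xi\le\max v(t-1)+\ell .
\]
By Lemma \ref{diff}(c), with probability at least $\theta$ the variable $\Xi$ is within $\eta$ of $\int_0^1v(t-s,\bm 0)\,ds$, which does not depend on $\by$. Therefore
\[
\osc v(t)\le(1-\theta)\osc v(t-1)+2\theta\eta+4\ell .
\]
Iterate this, starting from $\osc v\le\sqrt d$, and recall that $\eta$ is arbitrary. We get $\osc v(-R)=o(1)$ for each $R$. By comparison,
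\begin{equation}\label{osc}
\sup_{t\in[-R,0]}\|v(t)-v(0,\bm0)\|=o(1)\qquad\text{for every }R .
\end{equation}

\smallskip\noindent\textit{Step 3.} (approximate symmetry)
Fix $i\ne j$ and $S\ge1$. Let $u$ solve \eqref{fast} on $[t-S,t]$ with $u(t-S)=v^{ij}(t-S)$. Lemma \ref{dep}, applied with $v'=v^{ij}$ and $M=1$, and the last line of \eqref{adm} give
\[
N\|u-v^{ij}\|\le CS(\ell+|x_i-x_j|)=:\omega\qquad\text{on }[t-S,t].
\]
Since $N|v^{ij}-v|\le2|y_i-y_j|$, we have $N|u-v|\le\omega+2|y_i-y_j|$ on this interval.

The functions $u$ and $v$ solve the same equation, so $(u-v)(t-s,\bY_s)$ is a martingale for a diffusion $\bY$ as in Lemma \ref{diff}. Stop it at $\tau\wedge S$, with $\tau$ from part (a) of that lemma. We obtain
\[
N\|v^{ij}(t)-v(t)\|\le2\omega+2\delta+\sqrt d\,C_\delta/S .
\]
Given $r>0$, we can now choose first $\delta$, then $S$, then $r'>0$, so that for every $R$
\begin{equation}\label{sym}
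N\|v^{ij}(t)-v(t)\|\le r^2+o(1)\qquad\text{uniformly for }t\in[-R,0],\ |x_i-x_j|\le r' .
\end{equation}

\smallskip\noindent\textit{Step 4.} (the mean gradient vanishes)
We show that, for every $R$,
\begin{equation}\label{mean}
\sup_{t\in[-R,0]}\|\bar g(t)\|=o(1).
\end{equation}
Let $t\in[-R,0]$. Let $\bY$ have drift $b^*(t-s,\cdot)$ and any smooth positive initial density $\rho_0$. Under expectations, functions are evaluated at $(t-s,\bY_s)$. All bounds in this step are uniform in $t$ and $\rho_0$. Apply It\^o's formula and \eqref{bern} to $|g_i|^2$ and to $(1-s)|g_i|^2$. Since $|g_i|\le1$,
\begin{equation}\label{adjoint}
\E\int_0^1|Dg_i|^2ds\le C,\qquad\int\frac1N\sum_i|g_i(t,\by)|^2\rho_0\,d\by\le C\,\E\int_0^1(\bar g+\ell^2)\,ds .
\end{equation}
As $0\le\bar g\le1$ and $\rho_0$ is arbitrary, \eqref{mean} will follow from
\begin{equation}\label{goal}
\E\int_0^1s\,\bar g\,ds=o(1).
\end{equation}

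The process $v(t-s,\bY_s)-v(0,\bm0)$ has drift bounded by $\ell+2K$, and it is uniformly $o(1)$ by \eqref{osc}. It\^o's formula for its square shows that its expected quadratic variation is $o(1)$. Hence $\E\int_0^1|\Sigma_kv|^2ds=o(1)$ for each $k$. In other words, the seminorms
\[
[\phi]=\E\int_0^1\Big|\frac1N\sum_i\phi(x_i,Y^i_s)\cdot g_i\Big|\,ds\le\|\phi\|
\]
tend to zero at each $\hat\vs_k$. By density, they tend to zero uniformly on compact subsets of $C(\T^{2d};\R^d)$.

Fix $r$ with $1/r\in\mathbb N$, and take $r'$ from \eqref{sym}. Partition $\T^{2d}$ by a grid of cells $\mathsf c=Q'\times Q$, where the cubes $Q'$ have diameter at most $r'$ and the cubes $Q$ have side $r$. Let $I_{\mathsf c}=\{i:w_i\in\mathsf c\}$. For every translate of the grid, summing over the nonempty cells,
\[
\bar g\le\sum_{\mathsf c}\Big|\frac1N\sum_{i\in I_{\mathsf c}}g_i\Big|+\frac1N\sum_{\mathsf c}\frac1{|I_{\mathsf c}|}\sum_{i,j\in I_{\mathsf c}}|g_i-g_j|=:J_1+J_2 .
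\]
For $J_1$, choose continuous functions $\phi_{\mathsf c}$ with $\sum_{\mathsf c}\|\mathbf 1_{\mathsf c}-\phi_{\mathsf c}\|_{L^1(\T^{2d})}\le r$. On average over the translations of the grid, replacing $\mathbf 1_{\mathsf c}$ by $\phi_{\mathsf c}$ changes $J_1$ by at most $r$. The translates of the $\phi_{\mathsf c}$ form a compact set. So the average over translations of $\E\int_0^1J_1\,ds$ is at most $r+o(1)$.

For $J_2$, fix $\mathsf c=Q'\times Q$, two indices $i\neq j$ with $x_i,x_j\in Q'$, and all $y_l$ with $l\ne i,j$. Then $|I_{\mathsf c}|$ is constant as $(y_i,y_j)$ ranges over $Q^2$. Let $F=g_i-g_j$, and let $\langle\cdot\rangle$ be the Lebesgue mean over $Q^2$. This set is invariant under the exchange of $y_i$ and $y_j$. Thus $\langle F\rangle=N\langle D_i(v-v^{ij})\rangle$, and \eqref{sym} gives $|\langle F\rangle|\le Cr+o(1)$. For $\rho=\rho_s$ write
\[
(F-\langle F\rangle)\rho=(F\rho-\langle F\rho\rangle)+\big\langle F(\rho-\langle\rho\rangle)\big\rangle+\langle F\rangle(\langle\rho\rangle-\rho).
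\]
Apply the $L^1$ Poincar\'e inequality on $Q^2$ to $F\rho$ and to $\rho$. Since $|F|\le2$,
\[
\int_{Q^2}|F|\rho\le(Cr+o(1))\int_{Q^2}\rho+Cr\int_{Q^2}(E_i+E_j),\qquad E_i:=|Dg_i|\rho+|D_i\rho| .
\]
Divide by $N|I_{\mathsf c}|$, integrate in the other variables, and sum over $\mathsf c,i,j$. At each point, every index is paired with fewer than $|I_{\mathsf c}|$ others. Hence
\[
\E J_2\le Cr+o(1)+\frac{Cr}N\sum_i\int E_i\,d\by .
\]
By Cauchy--Schwarz, \eqref{adjoint} and Lemma \ref{diff}(b), we have $\int_0^1\frac sN\sum_i\int E_i\,d\by\,ds\le C$. Altogether $\E\int_0^1s\,\bar g\,ds\le Cr+o(1)$. Since $r$ can be taken arbitrarily small, this proves \eqref{goal}.

\smallskip\noindent\textit{Step 5.} (each gradient vanishes)
Fix $R$ and put $\eta=\ell+K_0\sup_{[-R,0]}\|\bar g\|$. Then $\eta=o(1)$ for both values of $K_0$. Let $\psi(r)=1-e^{-M_1r}$ and $\Lambda(t)=M_2(e^{-\lambda_0(t+R)}+\eta)$, with constants to be chosen. Fix $i$, and let $\by'$ be $\by$ with $y_i$ replaced by $y'$. We claim that
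\begin{equation}\label{tag}
N\big(v(t,\by')-v(t,\by)\big)-\Lambda(t)\psi(|y'-y_i|)\le0\qquad\text{for }t\in[-R,0],\ y_i,y'\in\R^d .
\end{equation}
Otherwise, by periodicity, the left side has a positive maximum at which $0<r=|y'-y_i|\le\sqrt d$. We take $M_2$ so large that $M_2\psi(r)\ge r$ on $[0,\sqrt d]$; then $t>-R$ there. Let $\mathsf e=(y'-y_i)/r$. The gradients $g_j$ agree at $\by$ and $\by'$, and $g_i=\Lambda\psi'\mathsf e$.

We use the second-order condition as follows. For the part $c_0\mathsf e\mathsf e^\top$ of the matrix $a_2$ acting on particle $i$, move $y'$ and $y_i$ in opposite directions along $\mathsf e$. For the rest of the idiosyncratic noise, move $\by$ and $\by'$ together. For the common noise, move each of them by its own vector $(\vs_k(w_j))_j$. Because $\psi''\le0$ and $\sum_k|\vs_k(x_i,y')-\vs_k(x_i,y_i)|^2\le Cr^2$, we get
\[
N\big(\sA_{\bx}v(\by')-\sA_{\bx}v(\by)\big)\le\Lambda(4c_0\psi''+C\psi').
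\]
By \eqref{adm}, $\sum_j|h_j(\by,g_j)-h_j(\by',g_j)|\le C(\Lambda\psi'+\eta)$. The equation therefore gives
\[
-\lambda_0\Lambda\le\Lambda'\psi\le\Lambda(4c_0\psi''+C_1\psi')+C_1\eta ,
\]
with $C_1$ independent of $M_1,M_2,\lambda_0$. Choose $M_1$, and then $\lambda_0>0$, so that $4c_0\psi''+C_1\psi'\le-2\lambda_0$ on $[0,\sqrt d]$. Then $\lambda_0\Lambda\le C_1\eta$, which is false if $M_2>C_1/\lambda_0$.

This proves \eqref{tag}, and so $\Lip v(0)\le M_1M_2e^{-\lambda_0R}+o(1)$. Since $R$ is arbitrary, \eqref{claim} follows.
\end{proof}

\subsection{The effective data}
Let $\chi^\delta(\by;\bx,\bp)$ be the classical solution of
\[
\delta\chi^\delta-\sA_{\bx}\chi^\delta+\frac1N\sum_iH(w_i,p_i,ND_i\chi^\delta,m_{\bx,\by})=0 .
\]
Let $u^N(\tau,\by;\bx)$ solve \eqref{fast} with $h_i=H_\infty(w_i,q,m_{\bx,\by})$ and initial datum $\cG(m_{\bx,\by})$.

\begin{proposition}\label{eff}
Under the assumptions of Theorem \ref{particles}, the following hold.

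\emph{(i)} There is a unique constant $\HN(\bx,\bp)$ for which \eqref{cell} has a classical solution $\chi$. For some $\delta_0>0$ independent of $N$ and all $\delta\le\delta_0$,
\begin{gather}
\Lip\chi+\Lip\chi^\delta+\delta^{-1}\|\delta\chi^\delta+\HN\|\le C(1+|\bp|_\infty),\label{chi1}\\
\delta\|\chi^\delta(\cdot;\bx,\bp)-\chi^\delta(\cdot;\bx',\bp')\|\le C(1+|\bp|_\infty)|\bx-\bx'|_1+K|\bp-\bp'|_1 .\label{chi2}
\end{gather}
The right side of \eqref{chi2} also bounds $|\HN(\bx,\bp)-\HN(\bx',\bp')|$.

\emph{(ii)} There is a function $\GN$ with $|u^N(\tau,\by;\bx)-\GN(\bx)|\le Ce^{-\lambda\tau}$. The Lipschitz constants of $\GN$, and of $u^N(\tau)$ in $\bx$ and $\by$, are at most $C$.

\emph{(iii)} In the case \eqref{H}, the limits \eqref{effdata} exist and do not depend on $Y_0$. If $m_{\bx^N,\bp^N}\to\gamma$ with $|\bp^N|_\infty$ bounded, then $\HN(\bx^N,\bp^N)\to\oH(\gamma)$. If $m_{\bx^N}\to\mu$, then $\GN(\bx^N)\to\oG(\mu)$. Moreover, $\oG$ is Lipschitz and \eqref{structure} holds.
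\end{proposition}

\begin{proof}
(i) The maximum principle gives $\delta\|\chi^\delta\|\le K(1+|\bp|_1)$. Thus $\chi^\delta$ is a stationary solution of \eqref{fast} for the family $H(w_i,p_i,q,m_{\bx,\by})+\delta\chi^\delta(\by)$, which is $\ell$-admissible with $\ell=C(1+|\bp|_\infty+\delta\Lip\chi^\delta)$. Letting $t\to\infty$ in Theorem \ref{grad} gives $\Lip\chi^\delta\le C\ell$. For small $\delta$, this yields $\Lip\chi^\delta\le C(1+|\bp|_\infty)$.

Now let $\delta\to0$ along a subsequence, with $N$ fixed. By elliptic regularity, $\chi^\delta-\chi^\delta(\bm0)$ and $-\delta\chi^\delta$ converge to a solution $(\chi,\HN)$ of \eqref{cell} with the same Lipschitz bound. For any solution of \eqref{cell}, comparison gives $\|\delta\chi^\delta+\HN\|\le\delta\osc\chi$. This proves \eqref{chi1} and the uniqueness of $\HN$. Estimate \eqref{chi2} follows from Lemma \ref{dep} for the change of $\bx$, and from comparison for the change of $\bp$. It passes to $\HN$ as $\delta\to0$.

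(ii) Theorem \ref{grad} with $\ell=0$ gives $\Lip_{\by}u^N(\tau)\le Ce^{-\lambda\tau}$. Constants solve the equation, so $\max u^N$ decreases and $\min u^N$ increases. Their common limit is $\GN(\bx)$. To compare $\bx$ and $\bx'$, apply Lemma \ref{dep} on each interval $[k,k+1]$, with $M=Ce^{-\lambda k}$ and $\Delta=2KM|\bx-\bx'|_1$, and sum over $k$.

(iii) Let $\nu$ be the law of $(X,P,Y_0)$, and let $\mathcal V(\tau,\nu)$ be the first infimum in \eqref{effdata}. The corresponding particle value $\mathcal V^N$ solves \eqref{fast} with $h_i=H(w_i,p_i,q,m_{\bx,\by})$ and zero initial datum. Comparison with $\chi-\tau\HN$ gives $|\mathcal V^N+\tau\HN|\le C(1+|\bp|_\infty)$. Apply Theorem \ref{dpt}, after truncating $p$ outside the support of $\gamma$. We get
\[
\limsup_{N\to\infty}\Big|\frac{\mathcal V(\tau,\nu)}\tau+\int\HN\,d\gamma^{\otimes N}\Big|\le\frac{C(1+\|P\|_{L^\infty})}\tau .
\]
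Hence $\int\HN d\gamma^{\otimes N}$ and $-\mathcal V(\tau,\nu)/\tau$ converge to the same limit, which depends only on $\gamma$.

By uniqueness, $\HN$ is symmetric in the pairs $(x_i,p_i)$. By (i), it is then uniformly Lipschitz in $m_{\bx,\bp}$ for bounded $|\bp|_\infty$. The law of large numbers gives convergence along $(\bx^N,\bp^N)$. Applying (i) to independent copies of $(X,P,X',P')$ gives \eqref{structure}. The argument for $\oG$ is the same, with $u^N$ and (ii).
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{particles}}
The averaged particle equation is
\begin{equation}\label{HJNbar}
-\partial_t\VN-\sA^0\VN+\HN(\bx,ND\VN)=0,\qquad\VN(T)=\GN .
\end{equation}
The operator $\sA^0$ has constant coefficients. Comparing $\VN$ with its translates and using Proposition \ref{eff}, we get $\Lip\VN(t)\le C+C\int_t^T(1+\Lip\VN)\,ds$. Gronwall's lemma bounds the gradient, and hence the Hamiltonian term. With Duhamel's formula this gives
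\begin{equation}\label{Vreg}
|\VN(t,\bx)-\VN(t',\bx')|\le C\big(|\bx-\bx'|_1+|t-t'|^{1/2}\big).
\end{equation}
Write $V=V^{N,\e}$ and $\kappa=\e^{1/3}$. Since $|V-\VN|\le C$, we may assume that $\kappa\le\delta_0<1$.

\smallskip\noindent\textit{Step 1.} (terminal layer)
We show that
\begin{equation}\label{layer}
|V(T-\e\tau,\bx,\by)-u^N(\tau,\by;\bx)|\le C\sqrt\e\,(1+\tau),\qquad0\le\tau\le T/\e .
\end{equation}
For a constant $\Theta$, consider a maximum point of
\[
V(T-\e\tau,\bx,\by)-u^N(\tau,\by';\bx')-\frac{|\bx-\bx'|_2^2+|\by-\by'|_2^2}{2\sqrt\e}-\Theta\sqrt\e\,\tau .
\]
By Proposition \ref{eff}(ii), $p_i=(x_i-x_i')/\sqrt\e$ and $q_i=(y_i-y'_i)/\sqrt\e$ are bounded by $C$.

Suppose that $\tau>0$. Then $ND_{x_i}V=p_i$ and $ND_{y_i}V=ND_iu^N=q_i$. Keep $\bx'$ fixed, and move $(\bx,\by)$ and $\by'$ along the corresponding noise directions of $\e\sA^\e$ and $\sA_{\bx'}$. The second-order condition gives $\e\sA^\e V\le\sA_{\bx'}u^N+C\sqrt\e$. By \eqref{Hprop},
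\[
|\e H(w_i,p_i,q_i/\e,m_{\bx,\by})-H_\infty(w_i',q_i,m_{\bx',\by'})|\le C\sqrt\e .
\]
The two equations then force $\Theta\le C$. For larger $\Theta$ the maximum is attained at $\tau=0$, where it is at most $C\sqrt\e$. The reverse inequality is symmetric, and \eqref{layer} follows.

Let $T_\e=T-\lambda^{-1}\e\log(1/\e)$. By \eqref{layer}, \eqref{Vreg} and Proposition \ref{eff}(ii), the estimate of Theorem \ref{particles} holds for $t\ge T_\e$. If $\cG$ depends only on $\pi^1_*m$, then $u^N=\GN$ and no exponential term appears. It remains to treat $t\in[0,T_\e]$, knowing that $\|V(T_\e)-\VN(T_\e)\|\le C\kappa$.

\smallskip\noindent\textit{Step 2.} (perturbed test function)
Put $\bp=(\bx-\bx')/\kappa$. For $t\in[0,T_\e]$ and $\bx,\bx',\bxi,\by,\by'\in(\R^d)^N$, consider
\begin{align*}
\Psi={}&V(t,\bx,\by)-\VN(t,\bx')-\e\chi^\kappa(\by';\bxi,\bp)\\
&-\frac{|\bx-\bx'|_2^2}{2\kappa}-\frac\kappa2|\bx-\bxi|_2^2-\frac\e{2\kappa}|\by-\by'|_2^2-\Theta\kappa(T-t).
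\end{align*}
The maximum is attained, by periodicity and because $|\e\chi^\kappa|\le K\kappa^2(1+|\bp|_1)$.

At a maximum point, varying $x_i'$ and using \eqref{chi2} gives $|ND_i\VN-p_i|\le K\e/\kappa^2=K\kappa$. Hence $|\bp|_\infty\le C$ and $|x_i-x_i'|\le C\kappa$. Varying $\xi_i$ gives $\kappa|x_i-\xi_i|\le C\e/\kappa$, that is, $|x_i-\xi_i|\le C\kappa$.

A simultaneous shift of $x_i$ and $x_i'$ leaves $\bp$ unchanged. So $\Psi$ is $C^2$ along such shifts and in $(\by,\by')$. The first-order conditions are
\[
ND_{x_i}V=ND_i\VN+\kappa(x_i-\xi_i),\qquad\tfrac N\e D_{y_i}V=\frac{y_i-y_i'}\kappa=ND_i\chi^\kappa=:q_i .
\]
By \eqref{chi1}, $|q_i|\le C$ and $|y_i-y'_i|\le C\kappa$.

For the second-order condition we use three kinds of directions. First, move $x_i$ and $x_i'$ together along a column of $\sigma_1$. Second, move $y_i$ and $y_i'$ together along a column of $\e^{-1/2}\sigma_2$. Third, for each $k$, move all $x_i,x'_i$ by $\sigma_{0,k}$, each $y_i$ by $\e^{-1/2}\vs_k(x_i,y_i)$, and each $y_i'$ by $\e^{-1/2}\vs_k(\xi_i,y_i')$. Adding the resulting inequalities,
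\[
\sA^\e V-\sA^0\VN-\sA_{\bxi}\chi^\kappa\le\kappa\tr(a_1+a_0)+\frac1{\kappa N}\sum_{i,k}|\vs_k(x_i,y_i)-\vs_k(\xi_i,y_i')|^2\le C\kappa .
\]
The three equations, \eqref{Hprop} and Proposition \ref{eff}(i) now give
\begin{align*}
\partial_tV&\ge-\sA^0\VN-\sA_{\bxi}\chi^\kappa+\frac1N\sum_iH(\xi_i,y_i',p_i,q_i,m_{\bxi,\by'})-C\kappa\\
&=-\sA^0\VN-\kappa\chi^\kappa-C\kappa\ \ge\ -\sA^0\VN+\HN(\bxi,\bp)-C\kappa\ \ge\ \partial_t\VN-C\kappa .
\end{align*}
If $t<T_\e$, we also have $\partial_tV-\partial_t\VN+\Theta\kappa\le0$, which is impossible for large $\Theta$. Therefore $t=T_\e$ and $\max\Psi\le C\kappa$. Taking $\bx=\bx'=\bxi$ and $\by=\by'$ gives $V-\VN\le C\kappa$ on $[0,T_\e]$.

For the opposite bound, change the signs of the first three terms of $\Psi$ and take $\bp=(\bx'-\bx)/\kappa$. This proves the estimate of Theorem \ref{particles}.

\smallskip\noindent\textit{Step 3.} (the limit $N\to\infty$)
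Assume \eqref{H}. The functions $\VN$ are symmetric and satisfy \eqref{Vreg}. By Arzel\`a--Ascoli, every subsequence has a further subsequence along which $\VN(t,\bx)-U(t,m_{\bx})\to0$ uniformly, for some continuous $U$. Proposition \ref{eff}(iii) gives $U(T,\cdot)=\oG$.

Let $\widetilde U-\varphi$ have a local maximum at $(t_0,z_0,\mu_0)$, with $0<t_0<T$. We make it strict by adding $|t-t_0|^2+|z-z_0|^4+\|\mu-\mu_0\|^2_{H^{-k}}$ to $\varphi$, where $k>d/2+2$. Then $\VN(t,(x_i+z)_i)-\varphi(t,z,m_{\bx})$ has local maxima with $(t,z,m_{\bx})\to(t_0,z_0,\mu_0)$. At these points $\partial_t\VN=\partial_t\varphi$ and $ND_i\VN=D_\mu\varphi(t,z,m_{\bx},x_i)$. The second-order conditions in $z$ and in each $x_i$ give
\[
\sA^0\VN\le\tr(a_0D^2_{zz}\varphi)+\int\tr(a_1D_xD_\mu\varphi)\,dm_{\bx}+O(1/N).
\]
By Proposition \ref{eff}(iii), the subsolution inequality holds in the limit. Likewise $U$ is a supersolution.

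Theorem \ref{comparison} shows that $U$ is the only solution, so the whole sequence converges. Finally, integrate the estimate of Theorem \ref{particles} against $m^{\otimes N}$ and let $N\to\infty$. By Theorem \ref{dpt} and the law of large numbers, we obtain the estimate of Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{cor}}
Take $L=0$. The cell problem is linear, so $\HN(\bx,\bp)=-\frac1N\sum_ip_i\cdot\bar c^N_i(\bx)$ with $|\bar c_i^N|\le K$. Proposition \ref{eff}(i) gives
\begin{equation}\label{cN}
\frac1N\sum_i|\bar c^N_i(\bx)-\bar c^N_i(\bx')|\le C|\bx-\bx'|_1 .
\end{equation}
Taking $\bx'=\bx^{ij}$ and using symmetry, we find $|\bar c^N_i(\bx)-\bar c^N_j(\bx)|\le C|x_i-x_j|$. Thus the $\bar c^N_i(\bx)$ are the values at the $x_i$ of a field on $\T^d$ that is bounded and Lipschitz uniformly in $N$ and $\bx$.

If $m_{\bx^N}\to\mu$, every uniform limit point $\bar c(\cdot,\mu)$ of these fields satisfies $\oH(\gamma)=-\int p\cdot\bar c(x,\mu)\,d\gamma$ for all $\gamma$ with first marginal $\mu$. This determines $\bar c(\cdot,\mu)$ on the support of $\mu$. For $\mu$ of full support, the fields therefore converge uniformly, and the limit is continuous on the set of such $\mu$. Only such measures occur for $t>t_0$, since the drifts are bounded and $\sigma_1$ is invertible.

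By \eqref{structure}, $\E|\bar c(X,\cL(X))-\bar c(X',\cL(X'))|\le C\,\E|X-X'|$, where $\cL$ denotes the law. Applying this conditionally on $(W^k)$, Picard iteration in $L^1$ solves \eqref{avsde} uniquely.

Let $\bar X^i$ be conditionally independent copies of $\bar X$. Let $X^{N,i}$ solve the particle system with drifts $\bar c^N_i$ and with the same noises and initial points. By \eqref{cN}, the conditional law of large numbers and Gronwall's lemma, $\frac1N\sum_i\E|X^{N,i}_T-\bar X^i_T|\to0$. Since \eqref{HJNbar} is the Kolmogorov equation of this system, $U(t_0,\mu)=\E\,\cG(\cL^0(\bar X_T))$, where $\mu=\cL(X_{t_0})$. Theorem \ref{main} completes the proof. \qed

\subsection{Proof of Proposition \ref{examples}}
(i) We use the classical phase transition of the Kuramoto model. For $J>2$ take $c=0$, $\cG=0$ and
\[
f(y,m)=-2\pi J\int\sin2\pi(y-y')\,m(dx',dy'),\qquad L(m)=\Big|\int e^{2\pi\mathrm iy}\,m(dx,dy)\Big| .
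\]
Let $\rho_r$ be the probability density proportional to $e^{Jr\cos2\pi y}$. The map $r\mapsto\int\cos(2\pi y)\rho_r\,dy$ is less than $1$, vanishes at $0$, and has slope $J/2>1$ there. So it has a fixed point $r>0$. Without common noise, $\rho_0$ and $\rho_r$ are stationary for the fast equation. Since $f$ commutes with translations, constant fields $\vs_k$ only translate the conditional law of $Y_t$, and this does not change $L$. Hence $U^\e(t,\mu\otimes\rho_0)=0$ and $U^\e(t,\mu\otimes\rho_r)=r(T-t)$.

(ii) Take $\vs_k=0$, $A=[-1,1]$, $f=\alpha$, $c=\cos2\pi y$ and $L=|\int\cos2\pi y\,dm|$. Let $\mu$ be Lebesgue measure and write $\oH[p]=\oH((\mathrm{Id},p)_*\mu)$. If $p\equiv1$ or $p\equiv-1$, the mean running cost in \eqref{effdata} is nonnegative, and it vanishes for $\alpha=0$ and uniform $Y_0$. So $\oH[1]=\oH[-1]=0$.

Now let $p$ equal $1$ on one half of $\T$ and $-1$ on the other. Under the feedback $\alpha=P\sin2\pi Y$, the stationary state satisfies $\E[\cos2\pi Y\mid P]=-r_0P$ for some $r_0>0$. Its cost per unit time is $-r_0$. So $\oH[p]\ge r_0$, and likewise $\oH[-p]\ge r_0$. A Hamiltonian of integral form would satisfy $\oH[p]+\oH[-p]=\oH[1]+\oH[-1]$. \qed

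\appendix
\section{Technical proofs}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{diff}]
(a) For $i\ne j$, the process $Y^i-Y^j$ has drift bounded by $2K$ and covariance between $4c_0I$ and $CI$. Let $\phi(z)=\sum_{l\in\mathbb Z^d}e^{-M|z-l|^2}$. For $M$ large, depending on $\delta$, the drift of $\phi(Y^i-Y^j)$ is bounded below by a positive constant as long as $|Y^i-Y^j|\ge\delta$. Since $\phi$ is bounded, $\E\tau\le C_\delta$.

(b) Let $\mathcal E=\int\rho\log\rho\ge0$ and $\mathcal I=\int|D\rho|^2/\rho$. We differentiate $\mathcal E$ in time using \eqref{strat}. Let $e_k=\sum_i\operatorname{div}_y\vs_k(w_i)$, so that $\Sigma_k^*\rho=-\Sigma_k\rho-e_k\rho$. The term $\Sigma_k^2$ contributes
\[
\int\Sigma_k^*\rho\;\Sigma_k\log\rho=-\int\frac{|\Sigma_k^*\rho|^2}\rho-\int\rho\,\Sigma_ke_k\le CN\|\vs_k\|_{C^2}^2 .
\]
The other terms contribute at most $-c_0\mathcal I+C\sqrt{N\mathcal I}$. Thus $\mathcal E'\le-\frac{c_0}2\mathcal I+CN$.

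Along the heat flow, entropy decreases at the rate given by the Fisher information, which is itself nonincreasing. Also $\|e^{h\Delta}\rho\|\le(1+h^{-1/2})^{dN}$. Hence $\mathcal E\le h\mathcal I+dNh^{-1/2}$ for every $h>0$. With $h=c_0s/8$ we obtain $(s^2\mathcal E)'\le-\frac{c_0}4s^2\mathcal I+CN$ on $(0,1]$. Integrating proves (b).

(c) Let $\phi$ be a mollification of $\operatorname{dist}(\cdot,\mathbb Z)^2$ by a narrow, even, unimodal kernel. Then $0\le\phi\le1$, $|\phi'|\le1$, $\phi''\le2$, and $\phi'$ vanishes on $\T$ only at $0$ and $\frac12$. Given $M$, we can arrange that $\phi''\le-M$ near $\frac12$. Given $\Lambda$, density provides constants $\mathsf h_1,\dots,\mathsf h_{n_1}$ such that $\sqrt2\sum_k\mathsf h_k\hat\vs_k$ is uniformly within $1$ of the field $-\Lambda(\phi'(y^1),\dots,\phi'(y^d))$. Let $\widetilde{\mathbb P}$ be the Girsanov measure under which $W^k$ has drift $\mathsf h_k$ on $[0,1]$.

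Let $Z$ be a coordinate of one of the $Y^i$. Under $\widetilde{\mathbb P}$, the drift of $\phi(Z)$ is at most $\mathsf a_s\phi''-\Lambda\phi'^2+K+1$, where $c_0\le\mathsf a_s\le C$. Fix $\eta'>0$. For $\Lambda$ large, depending on $M$ and $\eta'$, this drift is at most $C-c_0M\mathbf 1_{|Z|\ge\eta'}$. Therefore
\[
\widetilde\E\int_0^1|\bY_s|_1\,ds\le d(\eta'+C/M)\le\eta/2
\]
for suitable $\eta'$ and $M$. The event in (c) thus has $\widetilde{\mathbb P}$-probability at least $\frac12$. By Cauchy--Schwarz, its $\mathbb P$-probability is at least $\frac14\exp(-\sum_k\mathsf h_k^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dep}]
We may assume that $M>0$. Let $r_i=|x_i-x'_i|+\iota$ with $\iota>0$, and let $\bar r$ be the mean of the $r_i$. Over $s\in[0,t]$ and $\by,\by'$, maximize
\[
v(s,\by)-v'(s,\by')-\frac MN\sum_i\frac{|y_i-y'_i|^2}{2r_i}-\Theta s .
\]
At a maximum point $|y_i-y_i'|\le r_i$, because $\Lip v'\le M$. If $s>0$, then $ND_iv=ND_iv'=q_i$ with $|q_i|\le M$, and the second-order condition gives
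\[
\sA_{\bx}v-\sA_{\bx'}v'\le\frac MN\sum_{i,k}\frac{|\vs_k(x_i,y_i)-\vs_k(x_i',y_i')|^2}{r_i}\le CM\bar r .
\]
By \eqref{adm}, $\frac1N\sum_i|h_i(\by,q_i)-h_i'(\by',q_i)|\le CM\bar r+\Delta$. So $\Theta\le CM\bar r+\Delta$. For larger $\Theta$ the maximum is attained at $s=0$, and it is at most $\|v(0)-v'(0)\|+M\bar r$. Now let $\iota\to0$. The same computation applies to $v'-v$ and to the stationary equations.
\end{proof}

\section{Proof of the comparison principle}\label{app:comp}

We prove Theorem \ref{comparison} by penalizing with a transport cost between smoothed measures. Transport penalizations in the presence of idiosyncratic noise appear in \cite{DS}, and Gaussian smoothing of a penalization appears in \cite{CGKPR}. The variable $z$ is treated as in \cite{BEZ,DJS}.

Suppose that the conclusion fails. Then $\max(U_1-U_2-\eta/t)>0$ for some $\eta>0$.

\smallskip\noindent\textit{Step 1.} (the penalization)
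For $\Lambda\ge1$, let $\varrho$ be a smooth $1$-Lipschitz function on $\T^d$ within $\Lambda^{-2}$ of $|\cdot|$. A subscript $s$ denotes convolution with the Gaussian of covariance $sI$. Let $\Phi(\mu,\nu)$ be the optimal transport cost between $\mu_s$ and $\nu_s$ for the cost $\varrho(x-x')$. Then $|\Phi-\dd|\le\Lambda^{-2}+C\sqrt s$. By Kantorovich duality,
\[
\Phi(\mu,\nu)=\max_{(\phi,\psi)\in\mathcal K}\Big\{\int\phi_s\,d\mu+\int\psi_s\,d\nu\Big\}.
\]
Here $\mathcal K$ is the compact convex set of pairs of $1$-Lipschitz functions with $\phi(x)+\psi(x')\le\varrho(x-x')$ that are bounded by a fixed large constant and have distributional Hessians at most $\|D^2\varrho\|I$.

We will let $\Lambda\to\infty$, with $s=s(\Lambda)$ tending to zero as fast as needed; in particular $\Lambda\|\Phi-\dd\|\to0$. By the usual penalization argument \cite[Lemma 3.1]{CIL}, all maximum points of
\begin{equation}\label{doubled}
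\widetilde U_1(t,z,\mu)-\widetilde U_2(t,z,\nu)-\Lambda\Phi(\mu,\nu)-\eta/t
\end{equation}
then satisfy $\Lambda\dd(\mu,\nu)\to0$, and $0<t<T$ for large $\Lambda$.

\smallskip\noindent\textit{Step 2.} (the viscosity inequalities)
We claim that, for some maximum point of \eqref{doubled} and some optimal pair $(\phi,\psi)\in\mathcal K$,
\begin{equation}\label{ineq}
\frac\eta{T^2}\le\Lambda J+\oH\big((\mathrm{Id}+z,-\Lambda D\psi_s)_*\nu\big)-\oH\big((\mathrm{Id}+z,\Lambda D\phi_s)_*\mu\big),
\end{equation}
where $J=\int\tr(a_1D^2\phi_s)\,d\mu+\int\tr(a_1D^2\psi_s)\,d\nu$.

Take a dense sequence $(\phi^{(l)},\psi^{(l)})_{l\ge1}$ in $\mathcal K$ and set
\[
\Phi^j(\mu,\nu)=\frac1j\log\sum_l2^{-l}\exp\Big(j\int\phi^{(l)}_sd\mu+j\int\psi^{(l)}_sd\nu\Big).
\]
Then $\Phi^j\to\Phi$ uniformly. Each $\Phi^j$ has bounded second derivatives for the $H^{-k}$ norm, where $k>d/2+2$. Let $(t_j,z_j,\mu_j,t_j',z_j',\nu_j)$ maximize
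\[
\widetilde U_1(t,z,\mu)-\widetilde U_2(t',z',\nu)-\Lambda\Phi^j(\mu,\nu)-\eta/t-j(|t-t'|^2+|z-z'|^2).
\]
Along a subsequence these points converge to a maximum point of \eqref{doubled}. The linear derivative of $\Phi^j$ at $(\mu_j,\nu_j)$ is $(\phi^j_s,\psi^j_s)$, where $(\phi^j,\psi^j)\in\mathcal K$ is the average of the pairs $(\phi^{(l)},\psi^{(l)})$ with the Gibbs weights. By Jensen's inequality, $\int\phi_s^jd\mu_j+\int\psi^j_sd\nu_j\ge\Phi^j(\mu_j,\nu_j)$. So every limit point of $(\phi^j,\psi^j)$ is an optimal pair.

For large $C_j$, Taylor's formula gives $\Phi^j(\mu,\nu)\le\Phi^j(\mu_j,\nu_j)+\Phi_1(\mu)+\Phi_2(\nu)$, with equality only at $(\mu_j,\nu_j)$. Here
\[
\Phi_1(\mu)=\int\phi^j_s\,d(\mu-\mu_j)+C_j\|\mu-\mu_j\|_{H^{-k}}^2,
\]
and $\Phi_2$ is defined likewise from $\psi^j$ and $\nu_j$. Put
\[
u_1(t,z)=\max_\mu\{\widetilde U_1-\Lambda\Phi_1\}-\eta/t,\qquad u_2(t',z')=\min_\nu\{\widetilde U_2+\Lambda\Phi_2\}.
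\]
Then $u_1-u_2-j(|t-t'|^2+|z-z'|^2)$ is maximal at $(t_j,z_j,t'_j,z'_j)$, where the inner optimizers $\mu_j,\nu_j$ are unique.

The Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} gives limiting jets of $u_1$ and $u_2$ with equal first-order parts and ordered Hessians. At the approximating points, adding $\eta/t+\Lambda\Phi_1$, respectively $-\Lambda\Phi_2$, turns the finite-dimensional test functions into test functions for $\widetilde U_1$ and $\widetilde U_2$. The inner optimizers there converge to $\mu_j$ and $\nu_j$, by semicontinuity and uniqueness. Subtract the two viscosity inequalities and pass to the limit, first along the approximating points and then in $j$, using \eqref{structure}. This proves \eqref{ineq}.

\smallskip\noindent\textit{Step 3.} (conclusion)
Let $(X,X')$ be an optimal coupling of $\mu_s$ and $\nu_s$. Then $\phi(X)+\psi(X')=\varrho(X-X')$ almost surely. So $h\mapsto\E[\phi(X+h)+\psi(X'+h)]$ is maximal at $0$, which gives $J\le0$. Both marginals have densities, and hence $D\phi(X)=D\varrho(X-X')=-D\psi(X')$ almost surely. By \eqref{structure},
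\[
\big|\oH(X'+z,-\Lambda D\psi(X'))-\oH(X+z,\Lambda D\phi(X))\big|\le C\Lambda\big(\Phi(\mu,\nu)+\Lambda^{-2}\big)\longrightarrow0 .
\]

It remains to compare these terms with those in \eqref{ineq}. Let $X_0$ have law $\mu$, and let $G$ be an independent standard Gaussian. Semiconcavity and $a_1>0$ give $|D^2\phi|\le C_\Lambda\,dx-C\tr(a_1D^2\phi)$ as measures. The Gaussian $L^1$ Poincar\'e inequality, applied to the $BV$ function $D\phi$, yields
\[
\E|D\phi(X_0+\sqrt sG)-D\phi_s(X_0)|\le C\sqrt s\int|D^2\phi|_s\,d\mu\le\sqrt s\Big(C_\Lambda-C\int\tr(a_1D^2\phi_s)\,d\mu\Big).
\]
The same holds for $\psi$ and $\nu$. Since $X_0+\sqrt sG$ has the law of $X$, \eqref{structure} and \eqref{ineq} give
\[
\eta/T^2\le(1-C\sqrt s)\Lambda J+C_\Lambda\sqrt s+o(1).
\]
The constant $C_\Lambda$ does not depend on $s$, so we may choose $s(\Lambda)$ with $C_\Lambda\sqrt s\to0$. Since $J\le0$, this is a contradiction for large $\Lambda$. \qed

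\begin{thebibliography}{99}
\bibitem{AO} A. Aleksian and M. Ottobre, \emph{Averaging for multi-scale McKean--Vlasov equation}, arXiv:2611.20224.
\bibitem{AB} O. Alvarez and M. Bardi, \emph{Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result}, Arch. Ration. Mech. Anal. 170 (2003).
\bibitem{BEZ} E. Bayraktar, I. Ekren and X. Zhang, \emph{Comparison of viscosity solutions for a class of second order PDEs on the Wasserstein space}, Comm. Partial Differential Equations 50 (2025).
\bibitem{BZ} E. Bayraktar and A. Zitridis, \emph{Long-time behavior of first-order Hamilton--Jacobi equations in the Wasserstein space}, arXiv:2611.01479.
\bibitem{CDI} I. Capuzzo-Dolcetta and H. Ishii, \emph{On the rate of convergence in homogenization of Hamilton--Jacobi equations}, Indiana Univ. Math. J. 50 (2001).
\bibitem{CM} P. Cardaliaguet and M. Masoero, \emph{Weak KAM theory for potential MFG}, J. Differential Equations 268 (2020).
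\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham and M. Rosestolato, \emph{Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions}, Trans. Amer. Math. Soc. 377 (2024).
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger, \emph{Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise}, arXiv:2312.02324.
\bibitem{DS} S. Daudin and B. Seeger, \emph{A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space}, Calc. Var. Partial Differential Equations 63 (2024).
\bibitem{DTM} F. Delarue, E. Tanr\'e and R. Maillet, \emph{Ergodicity of some stochastic Fokker--Planck equations with additive common noise}, arXiv:2405.09950.
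\bibitem{DEHZ} Z. Ding, I. Ekren, Y. Han and A. Zitridis, \emph{Quantitative homogenization of convex Hamilton--Jacobi equations in the Wasserstein space}, arXiv:2606.22103.
\bibitem{DPT} M. F. Djete, D. Possama\"i and X. Tan, \emph{McKean--Vlasov optimal control: limit theory and equivalence between different formulations}, Math. Oper. Res. 47 (2022); arXiv:2001.00925.
\bibitem{E89} L. C. Evans, \emph{The perturbed test function method for viscosity solutions of nonlinear PDE}, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).
\bibitem{E10} L. C. Evans, \emph{Adjoint and compensated compactness methods for Hamilton--Jacobi PDE}, Arch. Ration. Mech. Anal. 197 (2010).
\bibitem{FR} M. Fuhrman and S. Rud\`a, \emph{Ergodic control of McKean--Vlasov systems on the Wasserstein space}, arXiv:2504.17958.
\bibitem{GGM} B. Gess, R. S. Gvalani and A. Martini, \emph{Ergodicity for SPDEs driven by divergence-free transport noise}, arXiv:2601.22056.
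\bibitem{HM} M. Hairer and J. C. Mattingly, \emph{Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations}, Ann. Probab. 36 (2008).
\bibitem{IL} H. Ishii and P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations 83 (1990).
\bibitem{LWX} Y. Li, F. Wu and L. Xie, \emph{Poisson equation on Wasserstein space and diffusion approximations for multiscale McKean--Vlasov equation}, SIAM J. Math. Anal. 56 (2024).
\bibitem{Park} S. Park, \emph{Periodic homogenization of Hamilton--Jacobi equations for infinite systems of indistinguishable particles}, arXiv:2605.22198.
\bibitem{SWY} Y. Sheng, F. Wu and G. Yin, \emph{On fast-slow mean-field forward-backward stochastic systems}, arXiv:2609.28902.
\bibitem{Z0} A. Zitridis, \emph{Homogenization of conditional slow-fast McKean--Vlasov SDEs}, arXiv:2308.05874.
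\bibitem{Z} A. Zitridis, \emph{Singular perturbations of Hamilton--Jacobi equations in the Wasserstein space}, arXiv:2508.14333.
\end{thebibliography}
\end{document}
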